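# SCIP Knockoffs for Two-State Hidden Markov Models Are PSPACE-Hard to Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential conditional independent pairs (SCIP) algorithm defines a knockoff copy for any distribution of covariates. Sesia, Sabatti and Candès implemented it in linear time for Markov chains. For a hidden Markov model (HMM) they applied it to the imputed hidden states instead, because the direct formulas have exponentially many terms. We ask whether a better recursion could run SCIP on the observed variables, and we show that none can, unless PSPACE = BPP. It is PSPACE-complete to decide whether SCIP changes the last variable of a given HMM with probability at most 0.01 or at least 0.49. This holds for binary observations and two hidden states that never change, with position-dependent emission probabilities given in binary. It follows that SCIP is hard to sample for such models, even within total variation distance 1/5 and on average over the covariates. With four hidden states, all parameters can be taken in {0, 1/2, 1}. These results are worst-case over models, and they concern SCIP rather than all knockoff constructions.

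## 1 Introduction

### 1.1 The need for tractable knockoffs

The knockoff filter [1, 2] selects relevant variables, with control of the false discovery rate, by comparing each covariate $X_j$ with a synthetic copy $\tilde X_j$. The copies are drawn without looking at the response, and the law of $(X,\tilde X)$ must be unchanged when any $X_j$ is swapped with $\tilde X_j$. A copy is useful only if it often differs from the original.

The SCIP algorithm of [2] is the basic general construction. It resamples one variable at a time, given the other variables and the knockoffs drawn so far. It has no tuning parameters and depends only on the law of $X$ and the order of the variables. Its drawback is that each step changes the distribution from which the next step must sample.

### 1.2 The detour through the hidden chain

Sesia, Sabatti and Candès [3] overcame this drawback for Markov chains, where the effect of the earlier steps is summarized by a finite vector. For the HMMs used in genetics, they observed that a direct evaluation takes exponential time. They therefore impute the hidden chain, apply SCIP to it, and emit new observations. The result is a valid knockoff, but it depends on the hidden representation and is in general not the SCIP knockoff of $X$.

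An exponential formula is weak evidence of difficulty for an HMM. The likelihood and the conditional law of $X_j$ given $X_{-j}$ are also exponential sums, and forward-backward recursions compute both in linear time. Is there such a recursion for SCIP, at least an approximate one when there are few hidden states?

### 1.3 Our contributions

We answer this question negatively in the smallest possible case. With one hidden state the variables are independent and SCIP is trivial. With two, approximating it is PSPACE-complete. The lower bound has four features.

1. **Minimal model.** It holds for a mixture of two product distributions on $\{0,1\}^p$, with parameters given in binary. This is the haplotype model of [3] with two motifs and no recombination.
2. **Coarse accuracy.** It is already hard to tell whether $\tilde X_p$ is nearly equal to $X_p$ or nearly independent of it (Theorem 1).
3. **Typical observations.** The model is chosen adversarially, but $X$ is drawn from it. Unless PSPACE = BPP, no sampler with polynomial expected running time comes within total variation distance $1/5$ of SCIP on all these models (Corollary 1).
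4. **Simple parameters.** With four hidden states, every initial, transition and emission probability can be $0$, $1/2$ or $1$ (Corollary 2).

The proof has two parts. We first show that the SCIP recursion can evaluate a quantified Boolean formula, leaving the answer at configurations of exponentially small probability. We then show that a stretch of rare alleles amplifies this answer until it controls a typical knockoff.

### 1.4 Related works

The closest result is the lower bound of Bates, Candès, Janson and Wang [4]. They show that knockoff sampling needs exponentially many queries when the density is available only as a black box. That bound does not apply to an explicitly given HMM, for which valid knockoffs take linear time [3]. Their efficient samplers rely on small treewidth, whereas the observed variables of an HMM generally have a complete conditional independence graph.

Gimenez, Ghorbani and Zou [5] extend the latent construction to mixtures and Bayesian networks. They point out that it differs from SCIP, which they describe as infeasible for complex models. Huang and Janson [6] implement SCIP for Markov chains conditioned on a sufficient statistic, and Kormaksson et al. [7] approximate it with fitted regressions. We know of no earlier hardness theorem for SCIP on an explicitly given model.

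Outside this literature, Hązła, Jadbabaie, Mossel and Rahimian [8] prove that nested Bayesian reasoning is PSPACE-hard for agents on a network, given a prescribed history. Their result is similar in spirit, but our reduction has no network in which to encode a formula. It starts from the PSPACE-completeness of quantified 3-CNF formulas [9] and passes through quantified subset sum and operations on sets of integers. These are established tools [10, 11], and we reprove the little that we need.

## 2 Sequential knockoffs

### 2.1 Problem statement

Let $X$ take values in $\mathcal X^p$, with $\mathcal X$ finite. For $j=1,\dots,p$, SCIP draws $\tilde X_j$ as a conditionally independent copy of $X_j$ given $(X_{-j},\tilde X_{1:(j-1)})$. Let $\pi_j$ be the probability mass function of $(X,\tilde X_{1:j})$, and write $v=(x_{-j},\tilde x_{1:(j-1)})$. Then, with $0/0=0$,
$$
\pi_j(x_j,\tilde x_j,v)=\frac{\pi_{j-1}(x_j,v)\,\pi_{j-1}(\tilde x_j,v)}{\sum_{b\in\mathcal X}\pi_{j-1}(b,v)}. \tag{1}
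$$

An HMM is specified by its initial distribution, transition matrices and emission distributions. As in [3], these may depend on the position $j$. Their entries are rational numbers written in binary. Unless stated otherwise, $\tilde X$ is the SCIP knockoff of the observed variables.

### 2.2 An algorithm in polynomial space

**Lemma 1 (Continuity and upper bound).** *If two laws of $X$ are at $\ell_1$ distance $\zeta$, the corresponding laws of $(X,\tilde X)$ are at $\ell_1$ distance at most $3^p\zeta$. For an HMM, $\mathbb P[\tilde X_p\ne X_p]$ can be computed within any fixed additive error in polynomial space.*

*Proof.* For each $v$, step (1) maps a nonnegative vector $a$ to $aa^{\top}/\|a\|_1$. The partial derivative in $a_b$ is
$$
\frac{e_ba^\top+ae_b^\top}{\|a\|_1}-\frac{aa^\top}{\|a\|_1^2},
$$
whose entries have absolute sum at most 3. The map is also continuous at zero. Each step is therefore 3-Lipschitz in $\ell_1$, which proves the first claim.

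Now round every entry down to $B$ bits at every step, including step 0. The final $\ell_1$ error is at most $(p+1)3^p|\mathcal X|^{2p}2^{-B}$, so a polynomial $B$ suffices. An entry of $\pi_0$ is given by the forward algorithm, and an entry of $\pi_j$ requires $|\mathcal X|$ entries of $\pi_{j-1}$. A depth-first recursion thus computes any rounded entry of $\pi_p$ in polynomial space. We sum the relevant entries one at a time. ∎

## 3 SCIP for two hidden states

### 3.1 The normalization functions

Suppose that the hidden chain has two states and never moves. Then
$$
\mathbb P[X=x]=(1-\alpha)\prod_{j=1}^pR_j(x_j)+\alpha\prod_{j=1}^pA_j(x_j),\qquad x\in\{0,1\}^p. \tag{2}
$$
Assume that $\alpha<1$ and that each $R_j$ has full support. Put $\omega=\alpha/(1-\alpha)$ and $\lambda_j=A_j/R_j$.

**Proposition 1 (SCIP for a mixture).** *Given $x$ and $\tilde x$, define positive functions on $[0,\infty)$ by $G_0(t)=1+t$ and*
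$$
G_j(t)=\frac{G_{j-1}(\lambda_j(x_j)t)\;G_{j-1}(\lambda_j(\tilde x_j)t)}{\sum_{b}R_j(b)\,G_{j-1}(\lambda_j(b)t)}. \tag{3}
$$
*Then $G_j(0)=1$, and*
$$
\pi_j(x,\tilde x_{1:j})=(1-\alpha)\prod_{i\le p}R_i(x_i)\prod_{i\le j}R_i(\tilde x_i)\cdot G_j\Big(\omega\prod_{i>j}\lambda_i(x_i)\Big).
$$

*Proof.* For $j=0$ this is (2). Suppose that it holds for $j-1$, and put $t=\omega\prod_{i>j}\lambda_i(x_i)$. Then $\pi_{j-1}(b,v)$ equals $R_j(b)G_{j-1}(\lambda_j(b)t)$ times a factor that does not depend on $b$. Substituting in (1) gives the claim for $j$. ∎

The $G_j$ play the role of the normalization functions in [3]. There the argument is a state of the chain. Here it is a likelihood ratio, which can take exponentially many values.

### 3.2 Evaluating a formula

Consider a site where the odds of a one are $\rho$ under $R_j$ and $\rho\kappa$ under $A_j$. If $x_j=\tilde x_j=0$, then (3) reads
$$
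G_j(t)=(T_{\rho,\kappa}G_{j-1})(\lambda_j(0)t),\qquad
T_{\rho,\kappa}G(t):=\frac{(1+\rho)\,G(t)^2}{G(t)+\rho\,G(\kappa t)}. \tag{4}
$$
The operator $T_{\rho,\kappa}$ commutes with rescaling of the argument and with multiplication by positive constants. If $\rho$ is small, two independent draws from $R_j$ are almost certainly both zero. So we can prescribe a sequence of these operators and be nearly sure that it is applied.

Fix a quantified 3-CNF formula, and let $n$ be its number of variables plus twice its number of clauses. By adding unused variables we may assume that $n$ is large. Put $\gamma=2^{-n}$, and let $\chi=1$ if the formula is true and $\chi=0$ otherwise. Asymptotic notation refers to $n\to\infty$ and is uniform over formulas and indices.

Call a real number *explicit* if it is zero or lies between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$, and if it can be computed to $B$ bits from the formula in time $\mathrm{poly}(n,B)$.

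**Proposition 2 (Evaluation).** *One can find in polynomial time integers $m=O(n)$ and $2n\le N=O(n)$, and explicit numbers $\rho_j\in(0,\gamma]$, $\kappa_j\ge0$ and $t_*,C_*>0$, with the following property. If $q=\exp(2^{-N})$ and $G_*=T_{\rho_m,\kappa_m}\cdots T_{\rho_1,\kappa_1}G_0$, then*
$$
G_*(t_*q^s)/C_*=\chi\,\mathbf 1\{s\text{ is even}\}+o(1),\qquad s=0,1,\dots,2^n .
$$

The proof is in Appendix A. This does not yet make sampling hard, since a typical $X$ never leads to the arguments $t_*q^s$.

### 3.3 Amplifying the answer

At a site with $R_j(1)=\varepsilon$ and $\lambda_j(1)=q\lambda_j(0)$, recursion (3) acts on a geometric grid of ratio $q$. In the grid coordinate $s$ it takes the form
$$
H_i(s)=\frac{H_{i-1}(s+z_i)\,H_{i-1}(s+\tilde z_i)}{(1-\varepsilon)H_{i-1}(s)+\varepsilon H_{i-1}(s+1)}, \tag{5}
$$
where $z_i$ and $\tilde z_i$ are the original and knockoff values at that site.

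A simple example shows what happens when $\varepsilon$ is small. Take $H(s)=1-y(-1)^s$. A site with $z_i=\tilde z_i=0$ multiplies $y$ by about $1+2\varepsilon$. A *discordant* site, with $z_i\ne\tilde z_i$, essentially changes the sign of $y$. So $|y|$ grows exponentially, until the values on one parity class approach zero. The next discordant site multiplies neighboring values and sends all of them close to zero. A constant function, in contrast, stays fixed.

**Proposition 3 (Amplification).** *Let $0<\eta\le\gamma$ be explicit. From $\eta$ and $n$ one can compute $\varepsilon\in(0,1/2)$ and $L\le\mathrm{poly}(n)$, with $\varepsilon$ explicit, such that the following holds. Suppose that*
$$
H_0(s)=1-\chi\eta(-1)^s+o(\eta),\qquad 0\le s\le L,
$$
*and that all the $z_i,\tilde z_i$ are independent Bernoulli$(\varepsilon)$ variables. Define $H_i(s)$ by (5) for $0\le s\le L-i$. Then $H_L(0)=1-\chi+o(1)$ with probability at least $399/400-o(1)$.*

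The proof is in Appendix B.

## 4 Hardness for hidden Markov models

**Theorem 1 (Complexity of SCIP).** *Given an HMM that satisfies either*
$$
\mathbb P[\tilde X_p\ne X_p]\le0.01\qquad\text{or}\qquad\mathbb P[\tilde X_p\ne X_p]\ge0.49,
$$
*it is PSPACE-complete to decide which. The problem remains PSPACE-hard for models of the form (2) in which $\alpha$ and all $R_j(1),A_j(1)$ are multiples of $2^{-3p}$ in $(0,1)$.*

*Proof.* Membership in PSPACE follows from Lemma 1. For hardness, take a quantified formula and the numbers given by Proposition 2. Set
$$
\Lambda=\prod_{j\le m}\frac{1+\rho_j}{1+\rho_j\kappa_j},\qquad
r=\frac{\gamma}{1+C_*+t_*/\Lambda},\qquad
\eta=\frac{rC_*}{2(1-r)}.
$$
These numbers are explicit, and $r,\eta\le\gamma$. Take $\varepsilon$ and $L$ from Proposition 3, let $p=m+L+2$, and choose the emissions as follows.

| Sites | $R_j(1)$ | $A_j(1)$ |
|---|---|---|
| $j\le m$ | $\rho_j/(1+\rho_j)$ | $\rho_j\kappa_j/(1+\rho_j\kappa_j)$ |
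| $j=m+1$ | $r$ | $1$ |
| $m+2\le j\le p-1$ | $\varepsilon$ | $\varepsilon q/(1-\varepsilon+\varepsilon q)$ |
| $j=p$ | $1/2$ | $1$ |

In the third group, $\lambda_j(0)=\lambda:=1/(1-\varepsilon+\varepsilon q)$ and $\lambda_j(1)=q\lambda$. Finally, define $\alpha$ through
$$
\omega=\frac{r\,t_*}{2\Lambda\lambda^L}.
$$
For large $n$ we have $L\le2^n$, so $\lambda^{-L}\le q^L\le2$ and $\alpha\le\omega\le\gamma$.

At the last site, $\lambda_p(0)=0$ and $\lambda_p(1)=2$. If $x_p\ne\tilde x_p$, then (3) gives $G_p(\omega)=2U/(1+U)$, where $U=G_{p-1}(2\omega)$. By Proposition 1,
$$
\mathbb P[\tilde X_p\ne X_p]=(1-\alpha)\,\mathbb E_R\!\left[\frac{U}{1+U}\right]. \tag{6}
$$
Here $\mathbb E_R$ means that, for each $j<p$, the values $x_j$ and $\tilde x_j$ are drawn independently from $R_j$.

Under this law, $x_j=\tilde x_j=0$ for all $j\le m+1$, except with probability at most $2(m+1)\gamma=o(1)$. On that event, (4) gives $G_m(t)=G_*(\Lambda t)$. Since $\lambda_{m+1}(0)=0$ and $\lambda_{m+1}(1)=1/r$, we obtain
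$$
G_{m+1}(t)=\frac1{1-r+r\,G_*(\Lambda t/r)}.
$$
Define
$$
H_i(s)=\frac{1-r}{1-\chi\eta}\;G_{m+1+i}\big(2\omega\lambda^{L-i}q^s\big),\qquad 0\le s\le L-i .
$$
By (3), these functions satisfy (5) with $z_i=x_{m+1+i}$ and $\tilde z_i=\tilde x_{m+1+i}$. By the choice of $\omega$ and Proposition 2,
$$
H_0(s)=\frac{(1-\chi\eta)^{-1}}{1+2\eta\,G_*(t_*q^s)/C_*}=1-\chi\eta(-1)^s+o(\eta).
$$
Also $U=(1+o(1))H_L(0)$. Proposition 3 therefore gives $U=1-\chi+o(1)$ with probability at least $399/400-o(1)$. So (6) is at most $1/400+o(1)$ if the formula is true, and at least $399/800-o(1)$ if it is false.

It remains to round the parameters. In polynomial time we can replace each by a multiple of $2^{-3p}$ in $(0,1)$, with error at most $2^{1-3p}$. The law of $X$ moves by $O(p\,8^{-p})$ in $\ell_1$. By Lemma 1, the probability (6) changes by $O(p\,(3/8)^p)=o(1)$. ∎

**Corollary 1 (Sampling on average).** *Suppose that a randomized algorithm receives a model as in the second part of Theorem 1, together with a draw $X$ from it, and returns $\hat X$. Suppose that for every such model its expected running time is bounded by a fixed polynomial in $p$, and*
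$$
d_{\mathrm{TV}}\big(\mathcal L(X,\hat X),\,\mathcal L(X,\tilde X)\big)\le1/5 .
$$
*Then PSPACE = BPP.*

*Proof.* We can draw $X$ exactly in polynomial time. Stop the algorithm after 100 times its expected time bound, which adds at most $0.01$ to the distance. In the two cases of Theorem 1, $\mathbb P[\hat X_p\ne X_p]$ is then at most $0.22$ or at least $0.28$. A constant number of independent runs distinguishes these cases with error below $1/3$. ∎

**Corollary 2 (Simple parameters).** *Theorem 1 and Corollary 1 also hold for HMMs with four hidden states and binary observations, in which all initial, transition and emission probabilities belong to $\{0,1/2,1\}$.*

*Proof.* Let $\theta=\sum_{i\le B}b_i2^{-i}$ with $b_i\in\{0,1\}$. Start with a bit equal to zero and, for $i=B,\dots,1$, overwrite it by $b_i$ with probability $1/2$. The final bit is Bernoulli$(\theta)$.

Let the hidden state consist of the mixture component and one working bit. Use this procedure first to draw the component, and then to draw each $X_j$ into the working bit. Emit the working bit when $X_j$ is ready, and emit zero at all other steps. The new model has length $O(p^2)$, and its observations are $X$ with constant coordinates inserted. Constant coordinates do not affect the conditional laws used by SCIP. ∎

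## 5 Hidden Markov models in genetics

The haplotype model of fastPHASE [12], adopted in [3], has $K$ ancestral motifs and transition probabilities
$$
Q_j(k'\mid k)=e^{-r_j}\,\mathbf 1\{k'=k\}+(1-e^{-r_j})\,\alpha_{j,k'} .
$$
Model (2) is the case $K=2$ and $r_j=0$. The lower bound thus applies within this parametrization.

It is instructive to run the sampler of [3] on the instances of Theorem 1. The hidden chain is constant, so its knockoff is the chain itself. With probability $1-\alpha=1-o(1)$, the imputed motif is the first one, and the output is then an independent draw from $\prod_jR_j$. This sampler takes linear time and changes the last allele with probability $1/2+o(1)$, whatever the formula.

When the formula is true, SCIP changes that allele with probability at most $0.01$. On these instances, passing through the hidden chain gives a much better negative control for the last variable, as well as a tractable algorithm.

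## 6 Discussion

SCIP takes linear time for Markov chains, but it becomes PSPACE-hard as soon as one binary variable is hidden. Our instances are artificial, and they do not show that SCIP is hard for a typical fitted model. Several questions remain open.

- **Mixing.** Our two-state instances have no recombination, and the second motif has exponentially small weight. We do not know whether hardness persists when all parameters are bounded away from zero, or when the model is stationary.
- **Genotypes.** We have treated haplotypes. Unphased genotypes constrain the emission distributions and would require a different construction.
- **Other sequential samplers.** Metropolized knockoffs [4] replace (1) by other reversible updates. It would be interesting to know which of these are hard when applied to the observed variables of an HMM.

## References

[1] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43, 2015.

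[2] E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 2018.

[3] M. Sesia, C. Sabatti and E. J. Candès. Gene hunting with knockoffs for hidden Markov models. arXiv:1706.04677, 2017. Journal version in *Biometrika* 106, 2019.

[4] S. Bates, E. Candès, L. Janson and W. Wang. Metropolized knockoff sampling. *J. Amer. Statist. Assoc.* 116, 2021.

[5] J. R. Gimenez, A. Ghorbani and J. Zou. Knockoffs for the mass: new feature importance statistics with false discovery guarantees. *AISTATS*, 2019.

[6] D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48, 2020.

[7] M. Kormaksson et al. Sequential knockoffs for continuous and categorical predictors: with application to a large psoriatic arthritis clinical trial pool. arXiv:2010.14026, 2020.

[8] J. Hązła, A. Jadbabaie, E. Mossel and M. A. Rahimian. Reasoning in Bayesian opinion exchange networks is PSPACE-hard. *COLT*, 2019.

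[9] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[10] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoret. Comput. Sci.* 369, 2006.

[11] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Inform. and Comput.* 243, 2015.

[12] P. Scheet and M. Stephens. A fast and flexible statistical model for large-scale population genotype data. *Am. J. Hum. Genet.* 78, 2006.

## Appendices

### A. Proof of Proposition 2

We express the formula through operations on a set of integers. We then encode sets by positive functions, and finally realize the required operations with the operators $T_{\rho,\kappa}$.

#### A.1 From formulas to sets

Intervals in this subsection are intervals of integers. For $E\subseteq\mathbb Z$, define
$$
\mathsf N_d(E)=\mathbb Z\setminus(E+d),\qquad
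\Gamma_{d,e}(E)=\big((E+d)\cup(E+e)\big)\setminus E .
$$
A complement is one $\mathsf N$ operation, and a translation is two.

**Lemma 2.** *One can find in polynomial time a sequence of $O(n)$ such operations, with shifts of size $2^{O(n)}$, that maps $[0,\infty)$ to a set $E$ such that, for $s\in[0,2^n]$, we have $s\in E$ if and only if $\chi=1$ and $s$ is even.*

*Proof.* A clause holds if and only if there are $z,z'\in\{0,1\}$ such that
$$
(\text{number of true literals})+z+z'-3=0.
$$
The left side is affine in the variables and lies in $[-3,2]$. A sum of these expressions with weights $1,4,16,\dots$ therefore vanishes only when each of them does. Quantify the new variables existentially and innermost, and multiply the equation by $2^{n+2}$. The formula becomes
$$
Q_ny_n\cdots Q_1y_1:\quad \sum_{i=1}^na_iy_i=a_0,
$$
where $y_i\in\{0,1\}$ and each $a_i$ is a multiple of $2^{n+2}$ of size $2^{O(n)}$.

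For $n<i\le2n$, put $a_i=2^{i-n}$ and $Q_i=\exists$. Let $E_0=\{0\}$ and
$$
E_i=\begin{cases}E_{i-1}\cup(E_{i-1}+a_i),&Q_i=\exists,\\ E_{i-1}\cap(E_{i-1}+a_i),&Q_i=\forall.\end{cases} \tag{7}
$$
The formula is true if and only if $a_0\in E_n$. Moreover, $E_n\subseteq2^{n+2}\mathbb Z$ and $E_{2n}=E_n+\{0,2,\dots,2^{n+1}-2\}$. Hence $E_{2n}-a_0$ has the required intersection with $[0,2^n]$.

The operation $\Gamma$ can write a union only in a region that is currently empty. To keep such regions available for both a set and its complement, we add a half-line. Let $M=1+2^n+\sum_{i=0}^{2n}|a_i|$, and define $D_i$ by (7), starting from $D_0=\{0\}\cup[2M,\infty)$. Each $D_i$ misses $(-\infty,-M]$, contains $[3M,\infty)$, and agrees with $E_i$ on $[-M,M]$.

Put $w_i=3^{2n+1-i}M$. We construct, for $i=0,\dots,2n$, a set that agrees with $D_i$ on $[-w_i,w_i]$.

For $i=0$, let $\ell=w_0+2M$. Then
$$
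\Gamma_{-\ell,-\ell}([0,\infty))=[-\ell,-1],\qquad
\Gamma_{-1,\ell}([-\ell,-1])=\{-\ell-1\}\cup[0,\ell-1]=:J,
$$
and
$$
\Gamma_{5\ell+2M,\,6\ell+1}(J)-5\ell=\{-w_0-1,\,0\}\cup[2M,2M+\ell-1]\cup[\ell+1,2\ell].
$$
The last set agrees with $D_0$ on $[-w_0,w_0]$.

Now let $w=w_i\ge3M$, and suppose that $E$ agrees with $D_{i-1}$ on $[-3w,3w]$. Then $E$ misses $[-3w,-w]$. So
$$
\Gamma_{-2w,\,a_i-2w}(E)+2w=\big(E\cup(E+a_i)\big)\setminus(E+2w)
$$
agrees with $D_{i-1}\cup(D_{i-1}+a_i)$ on $[-w,w]$. Likewise, the complement of $E$ misses $[w,3w]$. Applying the same construction to it, with $w$ replaced by $-w$, and complementing again gives the intersection. A final translation by $-a_0$ completes the proof. ∎

#### A.2 From sets to functions

For $g:\mathbb Z\to(0,\infty)$, define
$$
\mathsf D_dg(s)=\frac{g(s)^2}{g(s)+\gamma^2g(s-d)},\qquad
\mathsf J_{b,c,d}\,g(s)=\frac{b}{c+g(s-d)} .
$$
Say that $g$ *encodes* $E$ with error $\zeta$ if $|\log g|\le\zeta$ on $E$ and $|\log(g/\gamma^4)|\le\zeta$ off $E$. We use three facts, in which $\zeta\le1/10$ and all implied constants are absolute.

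**(i) Restoration.** Suppose that $g\ge\gamma^4/2$ on $E$ and $g=O(\gamma^{10})$ off $E$. Then $\mathsf J_{1,\gamma^9,0}\,g$ is $O(\gamma^{-4})$ on $E$ and $\gamma^{-9}(1+O(\gamma))$ off $E$. Applying $\mathsf J_{\gamma^{-5},\gamma^{-5},0}$ next gives a function that encodes $E$ with error $O(\gamma)$.

**(ii) Complement.** If $g$ encodes $E$ with error $\zeta$, then
$$
\mathsf J_{\gamma^4,\gamma^5,d}\,g(s)=(1+O(\gamma))\,\gamma^4/g(s-d).
$$
This function encodes $\mathsf N_d(E)$ with error $\zeta+O(\gamma)$.

**(iii) The operation $\Gamma$.** Let $g$ encode $E$ with error $\zeta$, and apply $\mathsf D_d,\mathsf D_d,\mathsf D_e,\mathsf D_e$ in turn. No value ever increases.

If $s\in E$, or if $s\notin E\cup(E+d)\cup(E+e)$, each step multiplies the value at $s$ by $1-O(\gamma^2)$. If $s\in(E+d)\setminus E$, the value at $s-d$ stays above $1/2$. The two applications of $\mathsf D_d$ then reduce the value at $s$ from $O(\gamma^4)$ to $O(\gamma^6)$, and then to $O(\gamma^{10})$. The same holds with $e$ in place of $d$.

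The result is thus $O(\gamma^{10})$ on $\Gamma_{d,e}(E)$ and at least $\gamma^4/2$ elsewhere. By (i) and (ii), three further operations encode $\Gamma_{d,e}(E)$ with error $O(\gamma)$.

Combining these facts with Lemma 2 gives a *program* of $O(n)$ operations $\mathsf D$ and $\mathsf J$. It maps any $g$ satisfying
$$
g(s)\ge1/3\quad(s\ge0),\qquad g(s)\le\gamma^{10}\quad(s<0) \tag{8}
$$
to a function equal to $\chi\mathbf 1\{s\text{ is even}\}+O(n\gamma)$ on $[0,2^n]$. Every $\mathsf J$ in the program has $c\ge\gamma^9$ and $c/b\ge\gamma^9$.

Choose $2n\le N=O(n)$ so that $2^N$ is at least $2^n$ plus the sum of $|d|$ over the program. The output on $[0,2^n]$ then depends only on the input at $|s|\le2^N$, so (8) is needed only there. Note that $q^s\in[1/3,3]$ in this range.

#### A.3 From functions to the SCIP recursion

Let $k=4N$, and let $m$ be $k+2$ plus the length of the program. Put
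$$
W=10\cdot3^m/\gamma,\qquad \Omega=W^{k+1}.
$$
We work first with an idealized starting function,
$$
F_0(\tau)=\begin{cases}\tau^2,&\tau\le1/W,\\ \tau^2/(1+\tau),&1/W<\tau<W/9,\\ \tau,&\tau\ge W/9.\end{cases}
$$
Step 3 shows how to obtain a sufficiently good approximation of it from $G_0$.

**Step 1: creating a threshold.** For $0\le j\le k$, put $v_j=2^{-j-2}$ and $\beta_j=v_j/(1-2v_j)$. Define $F_{j+1}=T_{\beta_j/W,\,W}F_j$ for $j<k$. Each of these operators has $\rho\le\gamma$. By induction,
$$
F_j(\tau)=\begin{cases}C_j'\,\tau^2,&\tau\le W^{-j-1},\\ C_j\,\tau\,v_j\,\phi_j(\tau),&1/9\le\tau\le1,\\ C_j\,\tau,&\tau\ge W/9.\end{cases}
$$
Here $C_0=C_0'=1$ and
$$
C_{j+1}=\frac{1+\beta_j/W}{1+\beta_j}\,C_j,\qquad
C'_{j+1}=\frac{1+\beta_j/W}{1+\beta_jW}\,C'_j .
$$
In the middle range, $\phi_0(\tau)=4\tau/(1+\tau)$. Using $(1+\beta_j)v_j^2/(v_j+\beta_j)=v_{j+1}$, we find
$$
\phi_{j+1}=\frac{(1+\mu_j)\,\phi_j^2}{\phi_j+\mu_j},\qquad \mu_j=\beta_j/v_j\ge1 .
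$$
If $\phi_j\ge1$, then $\phi_{j+1}\ge1$. If $\phi_j\le1$, then $\phi_{j+1}\le2\phi_j^2/(1+\phi_j)\le\phi_j^{3/2}$.

Take $\tau=q^s/3$ with $|s|\le2^N$. For $s\ge0$ we have $\phi_0\ge1$, and hence $\phi_k\ge1$. For $s<0$ we have $\phi_0\le4/(1+3q)\le q^{-3/4}$. Since $(3/2)^k\ge4^N$, it follows that $\phi_k\le\exp(-\tfrac34 2^N)$. Therefore
$$
g(s)=q^{-s}\phi_k(q^s/3)
$$
satisfies (8) for $|s|\le2^N$, when $n$ is large.

Say that a function $F$ *stores* $g$, with parameters $(\sigma,C,u)$ and radius $S$, if for all integers $|s|\le S$ and $i\ge0$,
$$
F(\tau)=\begin{cases}Cu\,\tau^2g(s),&i=0,\\ C\tau^2,&i\ge1,\end{cases}
\qquad\text{at }\tau=\sigma\,\Omega^{-i}q^s .
$$
The formulas above show that $F_k$ stores $g$ with radius $2^N$, $\sigma=1/3$, $C=C'_k$ and
$$
u=3v_k\prod_{j<k}\frac{1+\beta_jW}{1+\beta_j}\ge\frac34 .
$$
The inequality holds because $\beta_j\le1/2$ and $\beta_jW\ge2$, so that each factor is at least 2.

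**Step 2: running the program.** Suppose that $F$ stores $g$ and that $u\ge\gamma^9$.

To apply $\mathsf D_d$, take $\kappa=q^{-d}$ and $\rho=\gamma^2/\kappa^2\le9\gamma^2$. Substitution in (4) shows that $T_{\rho,\kappa}F$ stores $\mathsf D_dg$, with parameters
$$
\sigma'=\sigma,\qquad C'=\frac{(1+\rho)C}{1+\gamma^2},\qquad u'=(1+\gamma^2)u .
$$

To apply $\mathsf J_{b,c,d}$, take $\kappa=\Omega q^{-d}$ and $\rho=1/(cu\kappa^2)\le9\gamma^{-18}\Omega^{-2}$. Then
$$
T_{\rho,\kappa}F(\tau)=\begin{cases}(1+\rho)C\tau^2\big/\big(1+g(s-d)/c\big),&i=1,\\[2pt] (1+\rho)C\tau^2\big/\big(1+1/(cu)\big),&i\ge2.\end{cases}
$$
So $T_{\rho,\kappa}F$ stores $\mathsf J_{b,c,d}\,g$, with parameters
$$
\sigma'=\frac{\sigma}{\Omega},\qquad C'=\frac{(1+\rho)C}{1+1/(cu)},\qquad u'=\frac{c+1/u}{b}.
$$

In both cases $\rho\le\gamma$ and $u'\ge\gamma^9$, and the radius decreases by $|d|$. We can thus run the whole program. Let $F$ and $(\sigma,C,u)$ now denote the final function and parameters. Since $q^{2s}=1+o(1)$ for $0\le s\le2^n$,
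$$
\frac{F(\sigma q^s)}{Cu\sigma^2}=\chi\,\mathbf 1\{s\text{ is even}\}+o(1),\qquad 0\le s\le2^n. \tag{9}
$$

**Step 3: starting from $G_0$.** Each $\kappa$ used so far is a nonnegative power of $W$ times $q^{-d}$, where $d=0$ in Step 1 and $\sum|d|\le2^N$. The values in (9) therefore depend on $F_0$ only at arguments $\tau\ge\sigma/3$.

Choose an explicit $\kappa_1$ so large that $V=(1+\gamma\kappa_1)/(1+\gamma)\ge12W/(\gamma\sigma)$. As the first two operators, use $T_{\gamma,\kappa_1}$ and $T_{\gamma,0}$. The first gives
$$
T_{\gamma,\kappa_1}G_0(t)=\frac{(1+t)^2}{1+Vt}=\frac tV\,e^{\theta},\qquad 0\le\theta\le\frac2t .
$$
This function equals 1 at zero. With $f(\tau)=\tau^2/(1+\tau)$ and $t=\gamma V\tau$, the second operator therefore gives
$$
T_{\gamma,0}T_{\gamma,\kappa_1}G_0(\gamma V\tau)=(1+\gamma)\gamma\,f(\tau e^\theta).
$$
For $\tau\ge\sigma/3$, we have $|\log(f(\tau e^\theta)/f(\tau))|\le2\theta\le1/W$. Also $|\log(f/F_0)|\le9/W$ everywhere. After rescaling its argument and value, the actual function thus differs from $F_0$ by at most $10/W$ in logarithm, on the whole relevant range.

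By (4), each later operator multiplies this logarithmic error by at most 3. The final error is at most $3^m\cdot10/W=\gamma$. Hence (9) gives the proposition, with
$$
t_*=\gamma V\sigma,\qquad C_*=(1+\gamma)\gamma\,Cu\sigma^2 .
$$

Finally, $W=2^{O(n)}$, $\Omega=2^{O(n^2)}$ and $\sigma\ge2^{-O(n^3)}$. All the parameters are obtained by polynomially many additions, multiplications and divisions from positive rationals of polynomial length and the numbers $q^{\pm d}$. The displayed recursions keep them between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$, apart from $\kappa_2=0$. They are therefore explicit. ∎

### B. Proof of Proposition 3

Fix $\delta=10^{-4}$. Let $\Theta$ be an integer within 1 of $\log(1/\eta)$, so that $n/2\le\Theta\le\mathrm{poly}(n)$, and put $\varepsilon=\Theta^{-2}$. We use three consecutive stretches of sites. Their lengths are chosen so that
$$
\eta(1+2\varepsilon)^{L_1}=1-2\delta+o(1),\qquad
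L_2=\lceil12\delta/\varepsilon\rceil+n+1,\qquad
L_3=\lceil1/(\delta\varepsilon)\rceil .
$$
Then $L=L_1+L_2+L_3=O(\Theta^3)$. Let $\nu_i$ be the number of discordant sites among the first $i$. Consider the event on which:

- no site has $z_i=\tilde z_i=1$;
- $\nu_L\le\Theta^{3/2}$;
- the second stretch has no discordant site;
- the third stretch has at least one discordant site.

The first condition fails with probability at most $L\varepsilon^2=o(1)$. The second fails with probability $o(1)$, since $\mathbb E\nu_L\le2L\varepsilon=O(\Theta)$. The last two fail with probabilities at most $2\varepsilon L_2=24\delta+o(1)$ and $(1-\varepsilon)^{L_3}\le\delta$. The event therefore has probability at least $399/400-o(1)$. We work on it from now on, noting that $\varepsilon\nu_L=o(1)$.

**Linear growth.** Write $h_i=H_i-1$, and let $\|\cdot\|$ be the maximum norm on its domain. Suppose that $\|h_{i-1}\|\le1-\delta$. Abbreviate $H=H_{i-1}$ and $\Delta=H(s+1)-H(s)$. The denominator in (5) is $H(s)+\varepsilon\Delta\ge\delta$, and
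$$
H_i(s)=\begin{cases}H(s)-\varepsilon\Delta+\dfrac{\varepsilon^2\Delta^2}{H(s)+\varepsilon\Delta},&z_i=\tilde z_i=0,\\[10pt]
H(s+1)-\dfrac{\varepsilon\Delta\,H(s+1)}{H(s)+\varepsilon\Delta},&z_i\ne\tilde z_i.\end{cases}
$$
Hence $\|h_i-\mathcal M_ih_{i-1}\|\le\xi_i\|h_{i-1}\|$, where the linear map $\mathcal M_i$ and the number $\xi_i$ are
$$
\begin{aligned}
\mathcal M_ih(s)&=(1+\varepsilon)h(s)-\varepsilon h(s+1),&\xi_i&=4\varepsilon^2/\delta,&&\text{if }z_i=\tilde z_i=0,\\
\mathcal M_ih(s)&=h(s+1),&\xi_i&=4\varepsilon/\delta,&&\text{if }z_i\ne\tilde z_i.
\end{aligned}
$$
The total error satisfies $\sum_i\xi_i\le4(L\varepsilon^2+\varepsilon\nu_L)/\delta=o(1)$.

Define
$$
y_i=\eta(1+2\varepsilon)^{i-\nu_i},\qquad
h_i^*(s)=-\chi\,y_i(-1)^{s+\nu_i},\qquad
e_i=\|h_i-h_i^*\|/y_i .
$$
The map $\mathcal M_i$ sends $h^*_{i-1}$ to $h_i^*$ and has norm $y_i/y_{i-1}\ge1$. It follows that $1+e_i\le(1+e_{i-1})(1+\xi_i)$. Since $e_0=o(1)$, we have $e_i=o(1)$ uniformly, as long as the bound $\|h\|\le1-\delta$ has held at all earlier steps.

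**The case $\chi=0$.** Since $\varepsilon(L_2+L_3)=O(1)$, we have $y_i\le\eta(1+2\varepsilon)^L=O(1)$. By induction, $\|h_i\|=e_iy_i=o(1)$ for all $i\le L$. Thus $H_L(0)=1+o(1)$.

**The case $\chi=1$.** For $i\le L_1$ we have $y_i\le1-2\delta+o(1)$, so the linear estimate holds by induction throughout the first stretch. Moreover, $y_{L_1}=1-2\delta+o(1)$, because $\varepsilon\nu_L=o(1)$. Consequently, $H_{L_1}\le3\delta$ on one parity class and $H_{L_1}\ge1$ on the other.

In the second stretch, every site has $z_i=\tilde z_i=0$. A high value has a smaller right neighbor, so (5) does not decrease it. A low value $H\le1/2$ has a right neighbor that is at least 1, so it becomes at most $H^2/(H+\varepsilon/2)$. In terms of $a=2H/\varepsilon$, the new value is at most
$$
\frac{a^2}{1+a}=a-\frac{a}{1+a}.
$$
Initially $a\le6\delta/\varepsilon$, and $a$ drops by at least $1/2$ per step while $a\ge1$. After $\lceil12\delta/\varepsilon\rceil$ steps we have $a\le1$, and after one more we have $a\le1/2$. Each of the remaining $n$ steps replaces $a$ by at most $a^2$. Therefore
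$$
\min\{H_{L_1+L_2}(0),\,H_{L_1+L_2}(1)\}\le2^{-2^n}.
$$

In the third stretch, the denominator of (5) is at least $\varepsilon\max\{H_{i-1}(s),H_{i-1}(s+1)\}$. Hence
$$
H_i(s)\le\varepsilon^{-1}\min\{H_{i-1}(s+z_i),\,H_{i-1}(s+\tilde z_i)\}.
$$
The shift 0 is available at every site, and the shift 1 is available at one site at least. Iterating this inequality gives
$$
H_L(0)\le\varepsilon^{-L_3}\min\{H_{L_1+L_2}(0),\,H_{L_1+L_2}(1)\}\le\varepsilon^{-L_3}\,2^{-2^n}=o(1),
$$
since $L_3\log(1/\varepsilon)$ is polynomial in $n$. ∎
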